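\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,braket}

\def\II{\mathbb I}
\def\FF{\mathbb F}
\def\E{{\rm E}}
\def\cA{{\cal A}}
\def\cM{{\cal M}}
\def\cN{{\cal N}}
\def\cR{{\cal R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Fid}{Fid}
\DeclareMathOperator{\suc}{suc}
\DeclareMathOperator{\re}{Re}

\newtheorem{Lmm}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Dfn}{Definition}
\newtheorem{Crl}{Corollary}

\begin{document}

\title{Privacy amplification, error correction, and data compression with quantum side information: Constant-factor equivalence for nonlinear optimally universal functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Privacy amplification (PA), error correction (EC) on an additive channel, and data compression (DC) with quantum side information are known to have equal error indices, if their inputs come from one pure state in the standard form and if they use a dual pair of linear functions.
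We remove the linearity and the duality of the functions, at the cost of universal constants.
Our results are one-shot, and hold in finite dimensions for any two mutually unbiased bases, when the key and the syndrome have complementary lengths.
For optimally universal$_3$ random functions (those with equal-sized fibers, whose pairs and triples collide as in a uniformly random partition), the three average error indices agree within a factor of 4, and their von Neumann entropy counterparts within a factor of 2.
The success indices agree within a factor of 2, both for optimally universal$_2$ functions and for the best functions and codes of the given sizes.
None of these three statements holds with a smaller constant.
We also show that the error indices admit no such comparison for the best functions, and that for fixed functions on bit strings a comparison is possible only for dual linear pairs, up to relabeling.
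As an application, we extend the phase error correction bound of quantum key distribution to nonlinear universal$_2$ hash functions with equal-sized fibers.
\end{abstract}

\section{Introduction}
Privacy amplification (PA) turns partly secret data into a secret key, and is the last step of quantum key distribution (QKD).
Error correction (EC) and data compression (DC) have the opposite purpose of letting a receiver recover data.
When side information is quantum, complementarity ties the three tasks together.
Tsurumaru \cite{T22}, extending a result of Renes \cite{R18}, proved that their error indices coincide,
\begin{equation}
Q^{{\rm PA},f}=Q^{{\rm EC},g}=Q^{{\rm DC},g},
\label{eq:linear}
\end{equation}
if the hash function $f$ and the syndrome function $g$ are dual linear functions on $\FF_2^n$, and if the inputs come from a common pure state in the standard form (Ref.~\cite{T22}, Theorem 1).

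Linearity has two roles in (\ref{eq:linear}).
It defines the partner $g$ of $f$, and it makes the measurements of the key and of the syndrome commute.
A nonlinear hash function has no dual code, so neither the statement nor the proof applies to it.

In this paper we determine how much of the equivalence survives without linearity.
The answer has three parts (Sec.~\ref{sec:main} gives the precise statements).

First, duality can be replaced by a condition on each function separately.
Suppose that the functions are random, have fibers of equal size, and have the pair and triple collision probabilities of a uniformly random partition.
Then the three average error indices agree within a factor of 4.
If the algorithms are evaluated by the von Neumann entropy, as suggested at the end of Ref.~\cite{T22}, the factor is 2.
The three functions need not be related, and the two bases may be any mutually unbiased pair.

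Second, the success indices $1-Q$ agree within a factor of 2 under the condition on pairs alone.
The same factor also covers the {\it best} hash function, the best code, and the best compression function, with no restriction on their structure.

Third, these statements cannot be strengthened in several natural ways.
The constants 4, 2 and 2 are optimal.
The comparison of the error indices fails if the condition on triples is dropped, and it fails for the best functions.
For a fixed pair $f,g$ on $\FF_2^n$, a two-sided comparison with any constant forces $f,g$ to be dual linear functions up to relabeling.

There is no smoothing, no additive error term, and no shift of the lengths in these bounds.
Hence, for any sequence of states, memoryless or not, the compared quantities decay with the same exponent and the same order of prefactor, at every rate.
As an application, we bound the security of nonlinear hashing in QKD by the failure probability of phase error correction (Sec.~\ref{sec:application}).

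Earlier work is related to ours as follows.
The duality between PA and DC in Refs.~\cite{R11,R18,T22} is for linear functions; in that case Ref.~\cite{R18} also treats the von Neumann entropy.
Nonlinear functions have been analyzed for one task at a time, through smooth entropies \cite{TSSR11,RR12} or error exponents \cite{H12,LYH23,CL25}.
Combining such results compares lengths up to correction terms, or exponents, but does not give a bounded ratio of one-shot errors.
The closest recent work is by Regula and Cheng \cite{RC26}, building on Regula and Tomamichel \cite{RT26}.
They determine the {\it trace distance} error of PA up to a constant for 4-universal hashing, and its complement for 2-universal hashing, by optimizations with quadratic constraints.
We also use quadratic optimizations.
Our indices are those of (\ref{eq:linear}), our subject is the comparison of different tasks, and our lower bounds use only third moments, which is why they also cover random linear codes.

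Several of our tools are known.
The description of DC by dephasing a purification is due to Coles \cite{C12} (see also \cite{KRS09}), and the derivation of uncertainty relations by data processing is from Ref.~\cite{CCYZ12}.
The upper bound on the entropy index is Hayashi's concavity argument \cite{H12}.
The quantity $\kappa$ below is a partially smoothed quantity in the spirit of Ref.~\cite{ABJT20}, and our proof that half of it is achievable is modeled on the fourth-moment argument of Haagerup and Musat \cite{HM07}, which Ref.~\cite{RC26} also adapts.
For classical channels, a constant-factor approximation of the best success probability was given by Barman and Fawzi \cite{BF18}.

\section{Notation}
\label{sec:notation}
All spaces are finite dimensional, states are normalized, and logarithms are natural.
We write $H$ for the von Neumann entropy, $D(\cdot\|\cdot)$ for the relative entropy, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\Fid(a,b):=\|\sqrt a\sqrt b\|_1$ for $a,b\ge0$.
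Inverses and logarithms of positive operators are taken on their supports.

\subsection{Alphabet and bases}
Fix integers $M,L\ge2$, which are the numbers of keys and of syndromes, and let
\begin{equation}
N:=ML,\qquad p:=\frac{M-1}{N-1},\qquad q:=\frac{(M-1)(M-2)}{(N-1)(N-2)}.
\end{equation}
Note that $pL\le1$ and $0\le q\le p^2$.
The alphabet $\cA$ is an abelian group of order $N$; its addition is needed only to define EC.
Space $A$ has orthonormal bases $\{\ket z\}_{z\in\cA}$ and $\{\ket{\tilde x}\}_{x\in\cA}$, about which we assume only that $|\braket{z|\tilde x}|^2=1/N$.
The setting of Ref.~\cite{T22}, which we call the {\it qubit case}, is $\cA=\FF_2^n$ with $\braket{z|\tilde x}=(-1)^{x\cdot z}/\sqrt N$.

\subsection{States}
Measuring space $A$ of a state $\rho_{ABE}$ in either basis gives
\begin{equation}
\rho_{Z^AE}=\sum_z\ket z\bra z\otimes\rho_E^z,\qquad
\rho_{X^AB}=\sum_x\ket{\tilde x}\bra{\tilde x}\otimes\tilde\rho_B^x .
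\end{equation}
As in Ref.~\cite{T22}, $\rho_{ABE}$ is in the {\it standard form} if it is pure and $\rho_{AE}=\rho_{Z^AE}$ or $\rho_{AB}=\rho_{X^AB}$.
Every input $\rho_{Z^AE}$, and every input $\rho_{X^AB}$, extends to such a state by purification.

\section{The three algorithms with nonlinear functions}
\label{sec:algorithms}
We call a function {\it regular} if every element of its codomain has the same number of preimages.
Surjective linear functions are regular.
Each algorithm has an error index $Q$, which is that of Ref.~\cite{T22} in the linear case, and an entropy index $S$.
We call $1-Q$ the success index.

\subsection{Privacy amplification (PA)}
Alice applies a function $f:\cA\to\{1,\dots,M\}$ to $Z^A$ and obtains the key $K$, with joint state $\rho^f_{KE}$.
The indices are
\begin{equation}
Q^{{\rm PA},f}:=1-\max_{\sigma_E}\Fid\left(\rho^f_{KE},M^{-1}\II_K\otimes\sigma_E\right)^2,\qquad
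S^{{\rm PA},f}:=\ln M-H(K|E),
\end{equation}
where $\sigma_E$ ranges over states.

\subsection{Data compression (DC)}
The decoder estimates $X^A$ from space $B$ and from the value of a function $g:\cA\to\{1,\dots,L\}$.
For $T\subset\cA$, let $\suc(T):=\max\sum_{x\in T}\Tr\tilde\rho_B^x\Gamma_x$, where $\{\Gamma_x\}_{x\in T}$ ranges over POVMs on $B$, and $\suc(\emptyset):=0$.
The failure probability of the best decoder and the remaining entropy are
\begin{equation}
Q^{{\rm DC},g}:=1-\sum_s\suc(g^{-1}(s)),\qquad S^{{\rm DC},g}:=H(X^A|B,g(X^A)).
\end{equation}

\subsection{Error correction (EC)}
A code is any subset $C\subset\cA$ of size $M$.
A uniformly chosen codeword $c\in C$ is sent through the additive channel that outputs $y=c+x$ together with space $B$, where $x$ and $B$ are described by $\rho_{X^AB}$.
The best decoder fails with probability
\begin{equation}
Q^{{\rm EC},C}:=1-\frac1M\sum_{y}\suc(y-C),
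\end{equation}
and $S^{{\rm EC},C}$ denotes the conditional entropy of $c$ given $y$ and $B$.

A regular function $g$ defines $L$ codes $g^{-1}(s)$.
We let $Q^{{\rm EC},g}$ and $S^{{\rm EC},g}$ be the averages over these codes.
For linear $g$ they are the cosets of $\ker g$, which all perform equally.

If $s$ is uniform, then $c$ is uniform on $\cA$, so $y$ is uniform and independent of $x$ and $B$.
Given $y$, estimating $c$ amounts to estimating $x$, and $s=g_y(x):=g(y-x)$.
Therefore
\begin{equation}
Q^{{\rm EC},g}=\frac1N\sum_yQ^{{\rm DC},g_y},\qquad S^{{\rm EC},g}=\frac1N\sum_yS^{{\rm DC},g_y}.
\label{eq:EC_DC}
\end{equation}

\section{Main results}
\label{sec:main}

\subsection{Random functions}
The following condition takes the place of linearity and duality.
For $t=2$ it is due to Sarwate \cite{S80}.

\begin{Dfn}[Optimally universal$_t$ function]
A random regular function $F$ on $\cA$, with fibers of size $\ell$, is optimally universal$_t$ if for $2\le j\le t$ and all distinct $z_1,\dots,z_j$,
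\begin{equation}
\Pr[F(z_1)=\dots=F(z_j)]=\prod_{i=1}^{j-1}\frac{\ell-i}{N-i}.
\end{equation}
\end{Dfn}

By counting, this holds whenever the distribution of the partition into fibers is invariant under a $t$-transitive permutation group.
Thus a uniformly random regular function is optimally universal$_3$.
The affine group of $\FF_2^n$ is 3-transitive, so the same holds for a uniformly random surjective linear function, and for {\it any} fixed regular function preceded by a uniformly random invertible affine map.

Regularity of the hash function cannot be avoided in comparing error indices.
If $Z^A$ is uniform and $E$ is trivial, then DC never fails, while $Q^{{\rm PA},f}=0$ only for regular $f$.

Below, $F$ takes $M$ values and $G,G'$ take $L$ values.
No relation among $F,G,G'$ is assumed.

\subsection{Equivalence of the error indices and of the entropy indices}
We compare the algorithms through three quantities that do not depend on the functions.
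Let $\theta=\rho_{Z^AE}$, and write $a_0=N^{-1}\II_A\otimes\Tr_Aa$ for an operator $a$ on $AE$.
Define
\begin{align}
\Psi&:=\max\left\{2\Tr\theta h-\tfrac12\Tr\theta h^2-p^{-1}\Tr\theta_0h^2\ :\ h=h^\dagger,\ h_0=0\right\},\label{eq:Psi}\\
\Lambda&:=\Tr\theta\left(\ln\bar\theta-\ln\theta_0\right),\qquad\bar\theta:=p\theta+(1-p)\theta_0,\label{eq:Lambda}\\
\kappa&:=\max\left\{\Fid(\theta,\tau)^2\ :\ 0\le\tau\le L\sigma,\ \tau_0\le\sigma\right\},\label{eq:kappa}
\end{align}
where $h,\tau$ range over operators that are block diagonal in the $z$ basis, and $\sigma$ over states with $\sigma=\sigma_0$.

\begin{Thm}[Equivalence for nonlinear random functions]
\label{thm:error}
Let $\rho_{ABE}$ be in the standard form, and let $F,G,G'$ be optimally universal$_3$.
Then
\begin{align}
\E_F\,Q^{{\rm PA},F},\ \ \E_{G'}\,Q^{{\rm EC},G'},\ \ \E_G\,Q^{{\rm DC},G}&\in[\Psi/4,\Psi],\\
\E_F\,S^{{\rm PA},F},\ \ \E_{G'}\,S^{{\rm EC},G'},\ \ \E_G\,S^{{\rm DC},G}&\in[\Lambda/2,\Lambda].
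\end{align}
In particular, the three error indices agree within a factor of 4, and the three entropy indices within a factor of 2.
The upper bounds also hold for optimally universal$_2$ functions.
\end{Thm}

Appendices \ref{app:common} and \ref{app:error} contain the proof.
The idea is that hashing and compression are both random conditional expectations.
They act on different algebras, but their first three moments have the same form.

\subsection{Equivalence of the success indices}

\begin{Thm}[Equivalence for the best functions and codes]
\label{thm:success}
Let $\rho_{ABE}$ be in the standard form, and let $F,G,G'$ be optimally universal$_2$.
Then the six numbers
\begin{gather*}
\max_f\,(1-Q^{{\rm PA},f}),\qquad\max_C\,(1-Q^{{\rm EC},C}),\qquad\max_g\,(1-Q^{{\rm DC},g}),\\
1-\E_F\,Q^{{\rm PA},F},\qquad1-\E_{G'}\,Q^{{\rm EC},G'},\qquad1-\E_G\,Q^{{\rm DC},G}
\end{gather*}
all lie in $[\kappa/2,\kappa]$.
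The maxima are over all codes of size $M$ and all functions into $\{1,\dots,M\}$ or $\{1,\dots,L\}$, regular or not.
\end{Thm}

This theorem, proved in Appendix \ref{app:success}, is informative when the success indices are small, whereas Theorem \ref{thm:error} is informative when the error indices are small.

\subsection{Optimality of the constants and of the assumptions}

\begin{Thm}[Limits of the equivalence]
\label{thm:limits}
The following hold in the qubit case, for states in the standard form.
\begin{enumerate}
\item[(a)] Over all $M,L$, all states, and all optimally universal$_3$ functions $F,G$, the supremum of $\E\,Q^{{\rm PA},F}/\E\,Q^{{\rm DC},G}$ is 4, and that of $\E\,S^{{\rm PA},F}/\E\,S^{{\rm DC},G}$ is 2.
\item[(b)] For optimally universal$_2$ functions these two ratios are unbounded, and the supremum of $(1-\E\,Q^{{\rm DC},G})/(1-\E\,Q^{{\rm PA},F})$ is 2.
\item[(c)] For $M=2$ and $L=8$, there is a state with $\min_fQ^{{\rm PA},f}=0<\min_gQ^{{\rm DC},g}$, and another with $\min_gQ^{{\rm DC},g}=0<\min_fQ^{{\rm PA},f}$.
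\item[(d)] Let $f,g$ be fixed functions such that, for every state, $Q^{{\rm PA},f}=0$ if and only if $Q^{{\rm DC},g}=0$.
Then $f,g$ are dual linear functions, up to relabeling of their values.
\end{enumerate}
\end{Thm}

The proof is in Appendix \ref{app:limits}.
By (d), the identity (\ref{eq:linear}) has no extension to other fixed pairs of functions, even approximately.
By (a), it does not remain exact for optimally universal$_3$ ensembles either.

\section{Application: Phase error correction for nonlinear hash functions}
\label{sec:application}
A security proof of QKD by phase error correction bounds the leakage of a linear hash function by the failure probability of its dual code (see Sec.~VI of Ref.~\cite{T22}).
The next corollary provides this step when there is no dual code.
It does not require the standard form.

\begin{Crl}
\label{crl:QKD}
Let $\rho_{ABE}$ be any state, and let $G$ be optimally universal$_3$.
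Let $F$ be a random regular function that is universal$_2$ \cite{CW79}, i.e., $\Pr[F(z)=F(z')]\le1/M$ for $z\ne z'$.
Then
\begin{equation}
\E_F\,Q^{{\rm PA},F}\le8\,\E_G\,Q^{{\rm EC},G}.
\end{equation}
If $F$ is optimally universal$_2$, then 8 can be replaced by 4.
\end{Crl}

The proof is at the end of Appendix \ref{app:error}.
Thus, in the qubit case, one may analyze the virtual error correction with a uniformly random linear code, by any method, and use the result for every regular universal$_2$ hash function.
The conventional security criterion then follows from $\|\rho^f_{KE}-M^{-1}\II_K\otimes\rho_E\|_1\le4\sqrt{Q^{{\rm PA},f}}$ (Ref.~\cite{T22}, Appendix B).

\section{Summary and outlook}
We have shown that, for optimally universal$_3$ functions, the equivalence of PA, EC and DC holds without linearity or duality, within the optimal factors 4 (error index) and 2 (entropy index).
For the success index it holds within a factor of 2, even for the best nonlinear functions and codes.
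In particular, on bit strings a uniformly random surjective linear function attains on average at least half of the best success index in each task.

We leave two questions open.
One is whether the factor 2 can be lowered when only the three maxima of Theorem \ref{thm:success} are compared.
The other concerns R\'enyi indices of order $\alpha$.
The constants of Theorem \ref{thm:error} equal $2/\alpha$ at $\alpha=1/2$ and $\alpha=1$, and one may ask whether this formula holds for other orders.

\appendices

\section{A common description of the three algorithms}
\label{app:common}
If $G'$ is optimally universal$_t$, then so is $G'_y$ for each $y$.
By (\ref{eq:EC_DC}), bounds on average indices of DC that hold for all such functions also hold for EC.
So for the averages it suffices to treat PA and DC.
Throughout this appendix $\rho_{ABE}$ is pure, and we write $\ket\rho=\sum_x\ket{\tilde x}_A\ket{\varphi_x}_{BE}$.

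\subsection{Models}
For a unital $*$-algebra $\cR$ of operators, let $a_\cR$ be the Hilbert--Schmidt orthogonal projection of $a$ onto $\cR$.
This map, the conditional expectation, is unital, completely positive and trace preserving, and $(bac)_\cR=ba_\cR c$ for $b,c\in\cR$.
We use freely that
\begin{equation}
\Tr ab=\Tr a_\cR b\quad(b\in\cR),\qquad a_\cR a_\cR^\dagger\le(aa^\dagger)_\cR .
\end{equation}
The latter is the Kadison--Schwarz inequality, which holds for every unital completely positive map.

A {\it model} consists of unital $*$-algebras $\cN\subset\cM$ and a state $\theta\in\cM$.
We write $a_0:=a_\cN$ and $\Delta:=\theta-\theta_0$, and call $a$ {\it centered} if $a_0=0$.
For a state $\eta\in\cM$, let
\begin{equation}
Q(\eta):=1-\max_{\sigma}\Fid(\eta,\sigma)^2,\qquad S(\eta):=D(\eta\|\eta_0)=H(\eta_0)-H(\eta),
\end{equation}
where $\sigma$ ranges over states in $\cN$.
The quantities $\Psi,\Lambda,\kappa$ of a model are given by (\ref{eq:Psi})--(\ref{eq:kappa}) with $h,\tau\in\cM$ and $\sigma\in\cN$.
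The objective in (\ref{eq:Psi}) is a concave quadratic function that is at most 2, so its maximum is attained.
The kernel projector of $\theta_0$ lies in $\cN$, so it annihilates $\theta$, and $\bar\theta$ and $\theta_0$ have the same support.

We use two models on space $AE$.
\begin{itemize}
\item {\bf PA model:} $\cM$ consists of the operators $a=\sum_z\ket z\bra z\otimes a^z$, $\cN$ consists of those with $a^z$ independent of $z$, and $\theta=\rho_{Z^AE}$.
For a regular $f$, the algebra $\cR(f)$ consists of those for which $a^z$ depends only on $f(z)$.
This is the model of Sec.~\ref{sec:main}.
\item {\bf DC model:} $\cM$ consists of all operators, and $\theta=\rho_{AE}$.
Let $P_x=\ket{\tilde x}\bra{\tilde x}\otimes\II_E$ and $P_T=\sum_{x\in T}P_x$.
The algebra $\cN$ is the commutant of $\{P_x\}_x$, and $\cR(g)$ is the commutant of $\{P_{g^{-1}(s)}\}_s$.
\end{itemize}
In both cases $\cN\subset\cR\subset\cM$.

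\begin{Lmm}[cf.~\cite{C12,KRS09}]
\label{lmm:indices}
The indices of PA with a regular $f$, and of DC with any $g$, equal $Q(\theta_\cR)$ and $S(\theta_\cR)$ in the respective model.
Moreover, in the DC model, for nonempty $T$,
\begin{equation}
\suc(T)=\max\{\Fid(P_T\theta P_T,\sigma)^2\ :\ \sigma\in\cN\text{ is a state},\ \sigma=P_T\sigma\}.
\label{eq:suc}
\end{equation}
\end{Lmm}
\begin{proof}
For PA, relabel $z$ by $f(z)$ and its position in the fiber.
Then $\theta_\cR=\rho^f_{KE}\otimes\II/L$, which gives the claim.

The states $\sigma$ in (\ref{eq:suc}) are those purified by unit vectors $\sum_{x\in T}\ket{\tilde x}_A\ket x_{B_1}\ket{\xi_x}_{B_2E}$, with $\dim B_1=|T|$ and $B_2$ sufficiently large.
By Uhlmann's theorem, the fidelity is the maximum of $|\sum_{x\in T}\bra{x,\xi_x}W\ket{\varphi_x}|$ over isometries $W:B\to B_1B_2$.
Maximizing its square over $\{\xi_x\}$ gives $\sum_{x\in T}\Tr\tilde\rho^x_B\Gamma_x$ with $\Gamma_x=W^\dagger(\ket x\bra x\otimes\II)W$.
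Every POVM has this form, which proves (\ref{eq:suc}).

For DC, $\theta_\cR$ is the direct sum of the blocks $P_T\theta P_T$ over the fibers $T$ of $g$.
Optimizing the weights of $\sigma$ in these blocks by the Cauchy--Schwarz inequality gives $1-Q(\theta_\cR)=\sum_T\suc(T)$.
Finally, $P_T\theta P_T$ and $\sum_{x\in T}\tilde\rho_B^x$ are the two marginals of $P_T\ket\rho$, so they have the same nonzero eigenvalues.
Hence $H(\theta_\cR)=H(g(X^A),B)$ and $H(\theta_0)=H(X^A,B)$.
\end{proof}

\subsection{Moments}
\begin{Lmm}
\label{lmm:moments}
Let $\cR=\cR(F)$ in the PA model, or $\cR=\cR(G)$ in the DC model.
Let $a,b,c\in\cM$ be centered, and let $d\in\cN$.
If the function is optimally universal$_2$, then
\begin{equation}
\E\,a_\cR=pa,\qquad\E\Tr d\,a_\cR b_\cR=p\Tr dab.
\label{eq:second}
\end{equation}
If it is optimally universal$_3$, then also
\begin{equation}
\E\Tr a_\cR b_\cR c_\cR=q\Tr abc.
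\label{eq:third}
\end{equation}
\end{Lmm}
\begin{proof}
The second identity of (\ref{eq:second}) follows from the first, since $\Tr da_\cR b_\cR=\Tr dab_\cR$.

In the DC model, a centered operator has zero diagonal blocks $P_xaP_x$.
Each off-diagonal block survives in $a_\cR$ with probability $p$, because the fibers of $G$ have size $M$.
Also $\Tr abc=\sum\Tr P_xaP_{x'}bP_{x''}c$, summed over distinct $x,x',x''$, and each term survives with probability $q$.

In the PA model, a centered operator has $\sum_za^z=0$, and $(a_\cR)^z=L^{-1}\sum_{z':F(z')=F(z)}a^{z'}$.
Let $\pi_2=\frac{L-1}{N-1}$ and $\pi_3=\pi_2\frac{L-2}{N-2}$.
Then $\E(a_\cR)^z=L^{-1}(1-\pi_2)a^z=pa^z$.
Further,
\[
\E\Tr a_\cR b_\cR c_\cR=L^{-2}\sum_{z,z',z''}\Pr[F(z)=F(z')=F(z'')]\,\Tr a^zb^{z'}c^{z''},
\]
where the probability equals
\[
\pi_3+(\pi_2-\pi_3)(\delta_{zz'}+\delta_{z'z''}+\delta_{zz''})+(1-3\pi_2+2\pi_3)\delta_{zz'}\delta_{z'z''}.
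\]
Every term but the last leaves an index free, and so contributes zero.
Now (\ref{eq:third}) follows from
$1-3\pi_2+2\pi_3=\frac{(N-L)(N-2L)}{(N-1)(N-2)}=L^2q$.
\end{proof}

\subsection{Comparison of the two models}
\begin{Lmm}
\label{lmm:compare}
For every pure $\rho_{ABE}$, the value of $\Psi$ in the PA model is at most that in the DC model.
If $\rho_{ABE}$ is in the standard form, the two models have the same $\Psi$, the same $\Lambda$, and the same $\kappa$.
\end{Lmm}
\begin{proof}
Call a completely positive trace-preserving map $\Phi:\cM\to\cM'$ between two models a {\it morphism} if $\Phi(\theta)=\theta'$ and $\Phi(a_0)=\Phi(a)_0$ for all $a$.
We first show that a morphism gives
\begin{equation}
\Psi'\le\Psi,\qquad\Lambda'\le\Lambda,\qquad\kappa'\ge\kappa.
\end{equation}
If $h'$ is Hermitian and centered, then so is $h=\Phi^*(h')$, where $\Phi^*$ is the adjoint map, and $h^2\le\Phi^*(h'^2)$.
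This gives the first inequality.
The second follows from data processing, since $\theta=(\bar\theta-(1-p)\theta_0)/p$ implies
$p\Lambda=D(\bar\theta\|\theta_0)+(1-p)D(\theta_0\|\bar\theta)$.
For the third, $\Phi$ maps feasible pairs $(\tau,\sigma)$ to feasible pairs and does not decrease the fidelity.

By unbiasedness, dephasing $A$ in both bases, in either order, maps $a$ to $N^{-1}\II_A\otimes\Tr_Aa$.
Hence dephasing in the $z$ basis is always a morphism from the DC model to the PA model.
It remains to find a morphism in the other direction for the standard form.

(i) If $\rho_{AE}=\rho_{Z^AE}$, the inclusion map is such a morphism, by the same observation.

(ii) If $\rho_{AB}=\rho_{X^AB}$, then $\Tr_E\ket{\varphi_x}\bra{\varphi_{x'}}=0$ for $x\ne x'$.
So there are mutually orthogonal projectors $\Pi_x$ on $E$ with $\sum_x\Pi_x=\II$ and $\Pi_x\ket{\varphi_x}=\ket{\varphi_x}$.
Define the isometry $V=\sum_x\ket{\tilde x}\otimes\Pi_x$ and the unitaries $U_z=\sqrt N\sum_x\braket{z|\tilde x}\Pi_x$, and let $\omega$ be the marginal of $\sum_x\ket{\varphi_x}$ on $E$.
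Then $\rho_{AE}=V\omega V^\dagger$ and $\rho^z_E=U_z\omega U_z^\dagger/N$.
Thus
\[
\Phi(a):=V\Big(\sum_zU_z^\dagger a^zU_z\Big)V^\dagger
\]
maps $\rho_{Z^AE}$ to $\rho_{AE}$.
Since $N^{-1}\sum_zU_z^\dagger bU_z=\sum_x\Pi_xb\Pi_x$, and $U_z$ acts as a phase on the range of each $\Pi_x$, both $\Phi(a_0)$ and $\Phi(a)_0$ equal $V\big(\sum_{x,z}\Pi_xa^z\Pi_x\big)V^\dagger$.
\end{proof}

\section{Proof of Theorem \ref{thm:error}}
\label{app:error}
Theorem \ref{thm:error} follows from Appendix \ref{app:common} together with Lemmas \ref{lmm:Q} and \ref{lmm:S} below.
These hold for any model and any finitely supported random algebra $\cR$ with $\cN\subset\cR\subset\cM$.

\subsection{The error index}
\begin{Lmm}
\label{lmm:quadratic}
For a state $\eta\in\cR$, with $h$ ranging over Hermitian centered elements of $\cR$,
\begin{equation}
\sup_h\left\{2\Tr\eta h-2\Tr(\eta+\eta_0)h^2\right\}\le Q(\eta)\le\sup_h\left\{2\Tr\eta h-\Tr(\tfrac12\eta+\eta_0)h^2\right\}.
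\end{equation}
\end{Lmm}
\begin{proof}
Let $\sigma$ attain $Q(\eta)$.
By polar decomposition there is $u\in\cR$ with $uu^\dagger=\eta$ and $\Tr\sqrt\sigma u=\Fid(\eta,\sigma)$.
Since $\Tr\sqrt\sigma u=\Tr\sqrt\sigma u_0\le\|u_0\|_2$, we have $\|u-u_0\|_2^2=1-\|u_0\|_2^2\le Q(\eta)$.
Using $\Tr u_0^\dagger hu_0=0$,
\[
2\Tr\eta h=2\re\Tr(u-u_0)^\dagger h(u+u_0)\le\|u-u_0\|_2^2+2\|hu\|_2^2+2\|hu_0\|_2^2 .
\]
As $u_0u_0^\dagger\le\eta_0$, this proves the lower bound.

For the upper bound we use the theorem of Fuchs and Caves \cite{FC95}: there is an orthonormal basis $\{\ket i\}$ with $\Fid(\eta,\eta_0)=\sum_i\sqrt{\alpha_i\beta_i}$, where $\alpha_i=\bra i\eta\ket i$ and $\beta_i=\bra i\eta_0\ket i$.
(Singular states are covered by continuity and compactness.)
Let $b=\sum_i\frac{\alpha_i-\beta_i}{\alpha_i+\beta_i}\ket i\bra i$, with $0/0=0$.
Then
\[
Q(\eta)\le2-2\Fid(\eta,\eta_0)=\sum_i(\sqrt{\alpha_i}-\sqrt{\beta_i})^2\le\sum_i\frac{(\alpha_i-\beta_i)^2}{\alpha_i+\beta_i}
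=2\Tr(\eta-\eta_0)b-\Tr(\eta+\eta_0)b^2 .
\]
Replacing $b$ by $b_\cR$ does not decrease the right hand side, so we may assume $b\in\cR$.
Put $h=b-b_0$.
The upper bound follows from
\[
\Tr(\eta-\eta_0)b=\Tr\eta h,\qquad
\Tr\eta_0b^2=\Tr\eta_0h^2+\Tr\eta_0b_0^2,\qquad
\Tr\eta b^2\ge\tfrac12\Tr\eta h^2-\Tr\eta_0b_0^2,
\]
where the last relation uses $h^2\le2b^2+2b_0^2$.
\end{proof}

\begin{Lmm}
\label{lmm:Q}
If (\ref{eq:second}) holds, then $\E\,Q(\theta_\cR)\le\Psi$.
If (\ref{eq:third}) also holds, then $\E\,Q(\theta_\cR)\ge\Psi/4$.
\end{Lmm}
\begin{proof}
Let $\hat h$ attain (\ref{eq:Psi}).
Stationarity gives $\Tr\theta h=\re\Tr(\frac12\theta+p^{-1}\theta_0)\hat hh$ for every Hermitian centered $h\in\cM$.
Taking $h=\hat h$ shows
\begin{equation}
\Psi=\tfrac12\Tr\theta\hat h^2+p^{-1}\Tr\theta_0\hat h^2.
\label{eq:Psi_value}
\end{equation}
If $h\in\cR$, then $\Tr\theta_0\hat hh=\Tr\theta_0\hat h_\cR h$, and hence
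\[
2\Tr\theta h\le\tfrac12\Tr\theta\left(\hat h^2+h^2\right)+\Tr\theta_0\left(p^{-2}(\hat h_\cR)^2+h^2\right).
\]
The states $\theta$ and $\theta_\cR$ give the same expectations to $h$ and $h^2$, and $(\theta_\cR)_0=\theta_0$.
So Lemma \ref{lmm:quadratic} yields, for each $\cR$,
\begin{equation}
Q(\theta_\cR)\le\tfrac12\Tr\theta\hat h^2+p^{-2}\Tr\theta_0(\hat h_\cR)^2.
\label{eq:pointwise}
\end{equation}
By (\ref{eq:second}) and (\ref{eq:Psi_value}), the right hand side has average $\Psi$.

For the lower bound, apply Lemma \ref{lmm:quadratic} to $\eta=\theta_\cR=\theta_0+\Delta_\cR$ with $h=\hat h_\cR/(4p)$, and average using (\ref{eq:second}) and (\ref{eq:third}):
\[
\E\,Q(\theta_\cR)\ge\frac12\Tr\theta\hat h-\frac1{4p}\Tr\theta_0\hat h^2-\frac q{8p^2}\Tr\Delta\hat h^2 .
\]
Since $\Delta\le\theta$ and $0\le q\le p^2$, the last term is at least $-\frac18\Tr\theta\hat h^2$.
The right hand side is therefore at least $\Psi/4$.
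\end{proof}

\subsection{The entropy index}
\begin{Lmm}
\label{lmm:S}
If (\ref{eq:second}) holds, then $\E\,S(\theta_\cR)\le\Lambda$.
If (\ref{eq:third}) also holds, then $\E\,S(\theta_\cR)\ge\Lambda/2$.
\end{Lmm}
\begin{proof}
We may assume $\theta>0$.
Indeed, if $\theta$ is mixed with the maximally mixed state with weight $\epsilon$, both $S(\theta_\cR)$ and $\Lambda$ converge to their original values as $\epsilon\to0$; for $\Lambda$ this is because $\bar\theta$ and $\theta_0$ have the same support.

We have $S(\theta_\cR)=\Tr\theta(\ln\theta_\cR-\ln\theta_0)$ and $\E\,\theta_\cR=\bar\theta$.
So the upper bound follows from the operator concavity of the logarithm.

For the lower bound we use a standard representation of the Hessian of the entropy (cf.~\cite{LR99}).
For $a=a^\dagger$ and $\tau>0$ in $\cM$, let $\|a\|_\tau^2:=\frac d{dt}\Tr a\ln(\tau+ta)|_{t=0}$.
In an eigenbasis of $\tau$, with eigenvalues $\tau_i$,
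\begin{equation}
\|a\|_\tau^2=\int_0^1\sum_{i,j}\frac{|a_{ij}|^2}{\lambda\tau_i+(1-\lambda)\tau_j}\,d\lambda
=\int_0^1\max_{y\in\cM}\left\{2\re\Tr ay-\Tr\tau\left(\lambda yy^\dagger+(1-\lambda)y^\dagger y\right)\right\}d\lambda .
\label{eq:BKM}
\end{equation}
The maximizer has entries $a_{ij}/(\lambda\tau_i+(1-\lambda)\tau_j)$, and it lies in $\cM$ because the spectral projectors of $\tau$ do.
Let
\[
\phi(t):=\|\Delta\|^2_{\theta_0+t\Delta},\qquad\psi(t):=(1-t)\phi(t)=\|\Delta\|^2_{\theta_0+\frac t{1-t}\theta}\qquad(0\le t<1).
\]
By (\ref{eq:BKM}), $\psi$ is nonincreasing.
Write $\theta=(\theta_0+t\Delta)+(1-t)\Delta$, and note that $\Tr(\theta_0+t\Delta)\frac d{dt}\ln(\theta_0+t\Delta)=\Tr\Delta=0$.
This shows $\frac d{dt}\Tr\theta\ln(\theta_0+t\Delta)=\psi(t)$.
Together with Taylor's formula for $t\mapsto D(\theta_0+t\Delta_\cR\|\theta_0)$, we get
\begin{equation}
\Lambda=\int_0^p\psi(t)\,dt,\qquad S(\theta_\cR)=\int_0^1(1-t)\|\Delta_\cR\|^2_{\theta_0+t\Delta_\cR}\,dt.
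\label{eq:integrals}
\end{equation}

Put $r=q/p$, so that $0\le r\le p<1$.
Given $y\in\cM$, write $y=b+y_0$ with $b$ centered, and let $\hat y=b_\cR+ry_0$.
By (\ref{eq:second}) and (\ref{eq:third}),
\begin{align*}
\E\Tr\Delta_\cR\hat y&=p\Tr\Delta y,\\
\E\Tr\theta_0\hat y\hat y^\dagger&=p\Tr\theta_0bb^\dagger+r^2\Tr\theta_0y_0y_0^\dagger\le p\Tr\theta_0yy^\dagger,\\
\E\Tr\Delta_\cR\hat y\hat y^\dagger&=q\Tr\Delta bb^\dagger+rp\Tr\Delta(by_0^\dagger+y_0b^\dagger)=pr\Tr\Delta yy^\dagger,
\end{align*}
and likewise for $\hat y^\dagger\hat y$.
Use $\hat y$ as a trial operator in (\ref{eq:BKM}), average, and then maximize over $y$ for each $\lambda$.
This gives
\[
\E\,\|\Delta_\cR\|^2_{\theta_0+t\Delta_\cR}\ge p\,\phi(rt)\ge p\,\psi(rt)\ge p\,\psi(pt).
\]
Both $1-t$ and $\psi(pt)$ are nonincreasing.
So (\ref{eq:integrals}) and Chebyshev's integral inequality give
\[
\E\,S(\theta_\cR)\ge p\int_0^1(1-t)\psi(pt)\,dt\ge\frac p2\int_0^1\psi(pt)\,dt=\frac\Lambda2 .\qedhere
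\]
\end{proof}

\subsection{Proof of Corollary \ref{crl:QKD}}
We may assume that $\rho_{ABE}$ is pure, since adding a purifying system to $B$ can only decrease $Q^{\rm EC}$.
Let $\Psi$ and $\hat h$ belong to the PA model.
Lemmas \ref{lmm:compare} and \ref{lmm:Q} and Eq.~(\ref{eq:EC_DC}) give $\Psi\le4\,\E_G\,Q^{{\rm EC},G}$.
This settles the optimally universal$_2$ case.
For the general case it remains to show $\E_F\,Q^{{\rm PA},F}\le2\Psi$.

The symmetric matrix $c_{zz'}=\Pr[F(z)=F(z')]$ has row sums $L$.
So the matrix with entries $M^{-1}+(1-M^{-1})\delta_{zz'}-c_{zz'}$, which are nonnegative, has row sums $1-M^{-1}$, and hence operator norm $1-M^{-1}$.
It follows that the quadratic form of $c$ is at most $2(1-M^{-1})$ times the squared norm on vectors with zero sum.
Applying this to the entries of $\hat h^z\sqrt{\rho_E}$,
\[
\E\Tr\theta_0(\hat h_\cR)^2=\frac1{NL}\sum_{z,z'}c_{zz'}\Tr\rho_E\hat h^z\hat h^{z'}\le\frac{2(M-1)}N\Tr\theta_0\hat h^2\le2p\Tr\theta_0\hat h^2 .
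\]
The claim now follows from (\ref{eq:Psi_value}) and (\ref{eq:pointwise}).\hfill$\square$

\section{Proof of Theorem \ref{thm:success}}
\label{app:success}
Each maximum in the theorem is at least the corresponding average.
Hence, in view of Appendix \ref{app:common}, the following two lemmas suffice.

\begin{Lmm}
In any model, if (\ref{eq:second}) holds, then $1-\E\,Q(\theta_\cR)\ge\kappa/2$.
\end{Lmm}
\begin{proof}
Let $(\tau,\sigma)$ attain $\kappa$, let $\xi=\sqrt\sigma\sqrt\theta$, and define
\begin{equation}
\mu:=\max\{\re\Tr\xi^\dagger y\ :\ y\in\cM,\ yy^\dagger\le L\II,\ (yy^\dagger)_0\le\II\}.
\label{eq:mu}
\end{equation}
For every unitary $U\in\cM$, the operator $y=(\sigma^{-1/2}\tau\sigma^{-1/2})^{1/2}U$ is feasible, and $\sqrt\sigma yy^\dagger\sqrt\sigma=\tau$.
Optimizing $U$ gives $\mu\ge\Fid(\theta,\tau)=\sqrt\kappa$.

Problem (\ref{eq:mu}) is convex, and $y=0$ is strictly feasible.
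Let $y$ be optimal and put $a=yy^\dagger$.
The Karush--Kuhn--Tucker conditions provide $W\in\cM$ and $W'\in\cN$, both positive semidefinite, with
\[
\xi=(W+W')y,\qquad aW=LW,\qquad\Tr W'a=\Tr W'.
\]
In particular, $\mu=L\Tr W+\Tr W'$.

For $\epsilon>0$ let $\hat y=(a_\cR+\epsilon)^{-1/2}y$, so that $(\hat y\hat y^\dagger)_\cR\le\II$.
For any $b>0$ in $\cR$,
\[
2\re\Tr\xi^\dagger\hat y\le\Tr b^{-1}\xi\xi^\dagger+\Tr b\,\hat y\hat y^\dagger\le\Tr b^{-1}\sqrt\sigma\,\theta_\cR\sqrt\sigma+\Tr b.
\]
Take $b=(\sqrt\sigma\theta_\cR\sqrt\sigma+\delta)^{1/2}$ and let $\delta\to0$.
Then
\begin{align}
\Fid(\theta_\cR,\sigma)\ge\re\Tr\xi^\dagger\hat y&=L\Tr W(a_\cR+\epsilon)^{-1/2}+\Tr W'a_\cR(a_\cR+\epsilon)^{-1/2}\nonumber\\
&\ge\frac{L\Tr W(6-\epsilon-a_\cR)+\Tr W'a_\cR(6-\epsilon-a_\cR)}{4\sqrt2},
\label{eq:tangent}
\end{align}
where we used the tangent line $t^{-1/2}\ge(6-t)/(4\sqrt2)$ at $t=2$.

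By (\ref{eq:second}) and $pL\le1$, we have $\E\,a_\cR=pa+(1-p)a_0\le2\II$.
Also $\Tr W'a_\cR=\Tr W'a_0=\Tr W'$.
Since $a^2\le La$ and $a_0^2\le a_0$,
\[
\E\Tr W'(a_\cR)^2=\E\Tr W'aa_\cR=p\Tr W'a^2+(1-p)\Tr W'a_0^2\le2\Tr W'.
\]
Thus the average of (\ref{eq:tangent}) is at least $(4-\epsilon)\mu/(4\sqrt2)$.
Letting $\epsilon\to0$ gives $\E\Fid(\theta_\cR,\sigma)\ge\sqrt{\kappa/2}$, and Jensen's inequality completes the proof.
\end{proof}

\begin{Lmm}
For every $f$, $1-Q^{{\rm PA},f}$ is at most $\kappa$ of the PA model.
For every $g$ and $C$, $1-Q^{{\rm DC},g}$ and $1-Q^{{\rm EC},C}$ are at most $\kappa$ of the DC model.
\end{Lmm}
\begin{proof}
For $a,b\ge0$, the operator $J(a,b):=\sqrt b\,(\sqrt b\,a\sqrt b)^{-1/2}\sqrt b\ge0$ is supported in the support of $b$, and satisfies $JaJ\le b$ and $\Tr Ja=\Fid(a,b)$.
Also $\Fid(\theta,J\theta J)=\Tr J\theta$ for every $J\ge0$.

For PA, let $\sigma_E$ be optimal for $f$, and put
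\[
J_k=J\Big(\sum_{z\in f^{-1}(k)}\rho_E^z,\ \sigma_E/M\Big),\qquad J=\sum_z\ket z\bra z\otimes J_{f(z)},\qquad\tau=J\theta J.
\]
The blocks of $\tau$ in each fiber sum to at most $\sigma_E/M$.
Hence $\tau$ and $\sigma=N^{-1}\II_A\otimes\sigma_E$ are feasible in (\ref{eq:kappa}), and $\kappa\ge(\Tr J\theta)^2=1-Q^{{\rm PA},f}$.

For DC and EC, the success index has the form $\nu=\sum_jw_j\suc(T_j)>0$, where
\[
\sum_jw_j\le L,\qquad\sum_{j:x\in T_j}w_j=1\quad\text{for every }x.
\]
For DC the sets $T_j$ are the nonempty fibers, with $w_j=1$.
For EC they are the $N$ sets $y-C$, with $w_j=1/M$.
Let $b_j\in\cN$ be the maximizer in (\ref{eq:suc}) for $T_j$, multiplied by $\suc(T_j)$, and let $J_j=J(P_{T_j}\theta P_{T_j},b_j)$.
Then $J_j\theta J_j\le b_j$ and $\Tr J_j\theta=\Tr b_j=\suc(T_j)$.
Put $J=\sum_jw_jJ_j$ and $b=\sum_jw_jb_j$, so that $\Tr J\theta=\Tr b=\nu$.

We use the operator Cauchy--Schwarz inequality
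\[
\Big(\sum_jw_jy_j\Big)\theta\Big(\sum_jw_jy_j\Big)^\dagger\le\Big(\sum_jw_j\Big)\sum_jw_jy_j\theta y_j^\dagger .
\]
With $y_j=J_j$ it gives $J\theta J\le Lb$.
With $y_j=P_xJ_j$, summed only over those $j$ with $x\in T_j$ (the other $y_j$ vanish), it gives $P_xJ\theta JP_x\le P_xbP_x$.
So $\tau=J\theta J/\nu$ and $\sigma=b/\nu$ are feasible, and $\kappa\ge(\Tr J\theta)^2/\nu=\nu$.
\end{proof}

\section{Proof of Theorem \ref{thm:limits}}
\label{app:limits}
The upper bounds in (a) and (b) are Theorems \ref{thm:error} and \ref{thm:success}.
Let $e_1,\dots,e_n$ be the standard basis of $\FF_2^n$, and $\chi_x(z)=(-1)^{x\cdot z}$.

\subsection{Two constructions}
A distribution $P$ on $\FF_2^n$ defines the state $\sum_z\sqrt{P(z)}\ket z_A\ket z_B$, with $E$ trivial, which is in the standard form.
For this state,
\[
\tilde\rho_B^x=N^{-1}\ket{\psi_x}\bra{\psi_x},\qquad\braket{\psi_x|\psi_{x'}}=\hat P(x+x'),\qquad\hat P(x):=\sum_zP(z)\chi_x(z).
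\]
Therefore
\begin{equation}
Q^{{\rm DC},g}=0\iff\hat P(x+x')=0\ \text{ whenever }x\ne x'\text{ and }g(x)=g(x').
\label{eq:zero}
\end{equation}

Next fix $\Omega\subset\cA$ of size $s$, and a random vector $(n_1,\dots,n_M)$ of integers in $[0,L]$ with sum $s$.
Choose $F$ uniformly among the regular functions with $|F^{-1}(k)\cap\Omega|=n_k$ for all $k$.
Given $i$ points in $\Omega$ and $j$ points outside, they all collide with probability
\[
\E\sum_k\frac{(n_k)_i\,(L-n_k)_j}{(s)_i\,(N-s)_j},
\]
where $(\cdot)_i$ is the falling factorial.
This depends only on the moments $\E\sum_kn_k^l$ with $l\le i+j$.
A uniformly random regular function is a special case of the construction.
So $F$ is optimally universal$_t$ if its moments up to order $t$ match those of that case.

\subsection{Proof of (a)}
Let $M\ge4$, let $s$ be a multiple of $M(M-1)$, and let $P$ be uniform on $\Omega=\{e_1,\dots,e_s\}$.
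We take the limits $n\to\infty$, $s\to\infty$, $M\to\infty$ in this order.
For a function $f$ with counts $n_k=|f^{-1}(k)\cap\Omega|$, put $u_k=Mn_k/s-1$.
For fixed $M$, Taylor expansion gives
\begin{equation}
Q^{{\rm PA},f}=\frac1{4M}\sum_ku_k^2+O\Big(\sum_k|u_k|^3\Big),\qquad
S^{{\rm PA},f}=\frac1{2M}\sum_ku_k^2+O\Big(\sum_k|u_k|^3\Big).
\label{eq:Taylor}
\end{equation}
If the values on $\Omega$ are independent and uniform, then
\begin{equation}
\E\,u_k^2=\frac{M-1}s,\qquad\E\,u_k^3=\frac{(M-1)(M-2)}{s^2},\qquad\E\,|u_k|^3=O(s^{-3/2}).
\label{eq:multinomial}
\end{equation}

Let $G$ be a uniformly random surjective linear function, with dual function $G^\perp$.
By (\ref{eq:linear}), $Q^{{\rm DC},G}=Q^{{\rm PA},G^\perp}$.
Also $S^{{\rm DC},G}=S^{{\rm PA},G^\perp}$, because on each fiber of $G$ the Gram matrix $(\hat P(x+x')/M)_{x,x'}$ has the probabilities of $G^\perp(Z^A)$ as its eigenvalues.
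We may take $G^\perp$ uniform among surjective linear functions.
As $n\to\infty$, its values on $\Omega$ become independent and uniform.
Hence, in the first two limits,
\begin{equation}
s\,\E\,Q^{{\rm DC},G}\to\frac{M-1}4,\qquad s\,\E\,S^{{\rm DC},G}\to\frac{M-1}2.
\label{eq:DC_limit}
\end{equation}

To construct $F$, let $v$ and $w$ be the values of $\E\,u_k^2$ and $\E\,u_k^3$ for a uniformly random regular function.
As $n\to\infty$ they tend to the values in (\ref{eq:multinomial}).
Choose the vector $u$ to be
\begin{align*}
&\left(-1,\tfrac1{M-1},\dots,\tfrac1{M-1}\right)&&\text{with probability }\beta=\tfrac{(M-1)^2}M\left(v-\tfrac w{M-2}\right),\\
&(M-1,-1,\dots,-1)&&\text{with probability }\gamma=\tfrac\beta{(M-1)^3}+\tfrac w{(M-1)(M-2)},
\end{align*}
and zero otherwise.
For large $s$, and $n$ large depending on $s$, these are valid probabilities and counts.
Since
\[
\E\,\frac1M\sum_ku_k^2=\frac\beta{M-1}+\gamma(M-1)=v,\qquad
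\E\,\frac1M\sum_ku_k^3=-\frac{\beta(M-2)}{(M-1)^2}+\gamma(M-1)(M-2)=w,
\]
the resulting $F$ is optimally universal$_3$.
The first vector gives $Q^{\rm PA}=1/M$ and $S^{\rm PA}=\ln\frac M{M-1}\ge1/M$.
So both average indices are at least $\beta/M$, and $s\beta/M\to(1-1/M)^2(M-1)$.
By (\ref{eq:DC_limit}), the two ratios are in the limit at least $4(1-1/M)^2$ and $2(1-1/M)^2$.
Letting $M\to\infty$ proves (a).

\subsection{Proof of (b)}
Let $L=M$, and let $P$ be uniform on a subspace $\Omega$ of size $M$.
Then $\hat P$ is the indicator function of $\Omega^\perp$.
Identify $\cA$ additively with the plane $\FF_M^2$, so that $\Omega^\perp$ is a line.
Let the fibers of $G$ be the lines in one of the $M+1$ directions, chosen uniformly.
Two points collide with probability $1/(M+1)=p$, so $G$ is optimally universal$_2$.
By (\ref{eq:zero}), DC is perfect unless the direction is that of $\Omega^\perp$.
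Hence
\[
\E\,Q^{{\rm DC},G}\le\frac1{M+1},\qquad\E\,S^{{\rm DC},G}\le\frac{\ln M}{M+1}.
\]

For $F$, with probability $\frac{M-1}{M+1}$ let half of the counts be 2 and the rest 0, and otherwise let all counts be 1.
Then $\E\sum_kn_k(n_k-1)=M(M-1)\frac{L-1}{N-1}$, so $F$ is optimally universal$_2$.
Its indices are
\[
\E\,Q^{{\rm PA},F}=\frac{M-1}{2(M+1)},\qquad\E\,S^{{\rm PA},F}=\frac{M-1}{M+1}\ln2.
\]
Letting $M\to\infty$ proves (b).

\subsection{Proof of (c)}
Here $n=4$.
Let $P(0)=1/2$ and $P(e_1)=P(e_2)=P(e_1+e_2)=1/6$.
A function $f$ that separates $0$ from the other three points has $Q^{{\rm PA},f}=0$.
But $\hat P$ takes only the values $1$ and $1/3$, so $Q^{{\rm DC},g}>0$ for every $g$ by (\ref{eq:zero}).

For the second state, let $\Omega={\rm span}\{e_1,e_2\}\cup{\rm span}\{e_3,e_4\}$, which has 7 points and satisfies $\Omega+\Omega=\FF_2^4$.
Take $7^{-1/2}\sum_{x\in\Omega}\ket{\tilde x}_A\ket x_E$, with $B$ trivial.
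A function $g$ that is injective on $\Omega$ has $Q^{{\rm DC},g}=0$.
On the other hand, $Q^{{\rm PA},f}=0$ requires $\sum_z(-1)^{f(z)}\rho_E^z=0$.
The $(x,x')$ entry of this operator is $(7N)^{-1}\sum_z(-1)^{f(z)}\chi_{x+x'}(z)$.
So every Fourier coefficient of $(-1)^f$ would vanish, which is impossible.

\subsection{Proof of (d)}
We use the states defined by distributions $P$.
Let $V=\{x+x':g(x)=g(x')\}$, which contains $0$.
For uniform $P$, (\ref{eq:zero}) gives $Q^{{\rm DC},g}=0$.
Hence $Q^{{\rm PA},f}=0$, and $f$ is regular.

Now let $P=1/N+\zeta$, where $\zeta$ is a small real function with zero sum.
Then $Q^{{\rm PA},f}=0$ if and only if $\zeta$ is orthogonal to all functions of $f(z)$, while $Q^{{\rm DC},g}=0$ if and only if $\zeta$ is orthogonal to ${\rm span}\{\chi_x:x\in V\}$.
Both spaces contain the constants, so the hypothesis forces them to be equal.

The first space is an algebra of dimension $M$.
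Thus $|V|=M$, and $V$ is closed under addition because $\chi_x\chi_{x'}=\chi_{x+x'}$.
It follows that the fibers of $f$ are the cosets of $V^\perp$.
Each fiber of $g$ lies in a coset of $V$.
Since at most $L$ fibers cover $ML$ points, they are exactly the cosets of $V$.
So $f$ and $g$ have the fibers of a dual pair of linear functions.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{T22}
T.~Tsurumaru, ``Equivalence of three classical algorithms with quantum side information: Privacy amplification, error correction, and data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022; arXiv:2009.08823.

\bibitem{R18}
J.~M. Renes, ``Duality of channels and codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~1, pp.~577--592, 2018.

\bibitem{R11}
J.~M. Renes, ``Duality of privacy amplification against quantum adversaries and data compression with quantum side information,'' \emph{Proc. R. Soc. A}, vol.~467, pp.~1604--1623, 2011.

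\bibitem{TSSR11}
M.~Tomamichel, C.~Schaffner, A.~Smith, and R.~Renner, ``Leftover hashing against quantum side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, pp.~5524--5535, 2011.

\bibitem{RR12}
J.~M. Renes and R.~Renner, ``One-shot classical data compression with quantum side information and the distillation of common randomness or secret keys,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~3, pp.~1985--1991, 2012.

\bibitem{H12}
M.~Hayashi, ``Precise evaluation of leaked information with universal$_2$ privacy amplification in the presence of quantum attacker,'' arXiv:1202.0601, 2012.

\bibitem{LYH23}
K.~Li, Y.~Yao, and M.~Hayashi, ``Tight exponential analysis for smoothing the max-relative entropy and for quantum privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.

\bibitem{CL25}
H.-C. Cheng and P.-C. Liu, ``Error exponents for quantum packing problems via an operator layer cake theorem,'' arXiv:2507.06232, 2025.

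\bibitem{RC26}
B.~Regula and H.-C. Cheng, ``Sharp one-shot bounds and optimal exponents of universal randomness extraction,'' arXiv:2611.33270, 2026.

\bibitem{RT26}
B.~Regula and M.~Tomamichel, ``Rethinking quantum smooth entropies: Tight one-shot analysis of quantum privacy amplification,'' arXiv:2603.04493, 2026.

\bibitem{C12}
P.~J. Coles, ``Unification of different views of decoherence and discord,'' \emph{Phys. Rev. A}, vol.~85, 042103, 2012.

\bibitem{KRS09}
R.~K\"onig, R.~Renner, and C.~Schaffner, ``The operational meaning of min- and max-entropy,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~9, pp.~4337--4347, 2009.

\bibitem{CCYZ12}
P.~J. Coles, R.~Colbeck, L.~Yu, and M.~Zwolak, ``Uncertainty relations from simple entropic properties,'' \emph{Phys. Rev. Lett.}, vol.~108, 210405, 2012.

\bibitem{ABJT20}
A.~Anshu, M.~Berta, R.~Jain, and M.~Tomamichel, ``Partially smoothed information measures,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.

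\bibitem{HM07}
U.~Haagerup and M.~Musat, ``On the best constants in noncommutative Khintchine-type inequalities,'' \emph{J. Funct. Anal.}, vol.~250, pp.~588--624, 2007.

\bibitem{BF18}
S.~Barman and O.~Fawzi, ``Algorithmic aspects of optimal channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{S80}
D.~V. Sarwate, ``A note on universal classes of hash functions,'' \emph{Inf. Process. Lett.}, vol.~10, pp.~41--45, 1980.

\bibitem{CW79}
J.~L. Carter and M.~N. Wegman, ``Universal classes of hash functions,'' \emph{J. Comput. Syst. Sci.}, vol.~18, no.~2, pp.~143--154, 1979.

\bibitem{FC95}
C.~A. Fuchs and C.~M. Caves, ``Mathematical techniques for quantum communication theory,'' \emph{Open Syst. Inf. Dyn.}, vol.~3, pp.~345--356, 1995.

\bibitem{LR99}
A.~Lesniewski and M.~B. Ruskai, ``Monotone Riemannian metrics and relative entropy on noncommutative probability spaces,'' \emph{J. Math. Phys.}, vol.~40, pp.~5702--5724, 1999.

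\end{thebibliography}

\end{document}
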